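# Exact Confidence Regions with Instrumental Variables Estimated from the Same Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sign-Perturbed Sums (SPS) method with instrumental variables has exact finite-sample confidence if the instruments are independent of the noise. Good instruments, however, usually have to be estimated from the data at hand. We study when this can be reconciled with exactness. Suppose first that the data split into independent batches. Then every conditional test of the Gaussian weak-instrument theory, including the conditional likelihood ratio test, yields a region that is exact for any sample size, any symmetric noise and any dependence of the regressors on the noise within a batch. Asymptotically, nothing is lost. If instead the dependence between distant samples fades without vanishing, exactness itself has a price, however fast the fading. With many weak instruments, every exact region is then larger than a region whose confidence is only guaranteed to be at least the nominal one. The ratio of the lengths can be arbitrarily large, and a factor approaching $\sqrt2$ is already forced by linear time-invariant Gaussian loops.

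## I. Introduction

A confidence region for the parameters of a system is most useful when its confidence probability can be trusted for the available number of data, without knowledge of the noise distribution. The SPS method [1] achieves this for linear regressions with exogenous regressors and symmetric noise. Its ARX version [2] regenerates the regressors from sign-perturbed residuals, which requires a model of every path from the noise to the regressors.

Volpe, Csáji, Carè, Weyer and Campi [3] removed this requirement by means of instrumental variables; see also [4]. Their regions are exact when the instruments are independent of the noise. In their simulation the instruments come from a least squares fit to the same data. They point out that their theorem does not cover this case, and they expect the effect to be small. They also regard exactness as excluding conservatism. Two questions arise. Can exactness survive when the instruments are estimated from the same data? And does insisting on it ever make the regions larger?

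These questions matter most when there are several weak candidate instruments, so that no data can be spared for choosing among them. The exact distribution-free tests in econometrics [5], [6] use instruments fixed in advance. Instruments can also be estimated on another part of the sample [7], [8], at a cost in power. The conditional tests of Kleibergen [9] and Moreira [10] use the whole sample, and the conditional likelihood ratio (CLR) test is nearly optimal in the homoskedastic Gaussian model [11]. These tests are exact for Gaussian noise with known covariance. For an unknown noise law their justification is asymptotic, also in their permutation versions [6].

We show that both questions have a positive answer. For independent batches, we construct exact distribution-free versions of the conditional tests, with no asymptotic loss. To our knowledge this is the first such construction. For systems with infinite memory, we prove that exact regions must be larger than conservative ones.

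Several tools are borrowed. We use Stein's equation in the form of [12], and randomization in the spirit of [13]. For the mean of bounded variables, tests of exact size are represented as leave-one-out bets in [14], and efficient sequential bets are built in [15]. The rigidity of exact size is a classical theme [16], and it is known to destroy power in moment inequality problems [17].

Section II describes the setting and Section III the algorithm. Section IV establishes its exactness and efficiency. Section V treats infinite memory. All proofs are in the appendices.

## II. Problem setting

### A. Data generation

Consider the system
$$Y_t=\varphi_t^{\mathrm T}\theta^*+N_t,\qquad t=1,\dots,n,\tag{1}$$
with $\theta^*\in\mathbb R^d$, and let $\varepsilon_t(\theta)\triangleq Y_t-\varphi_t^{\mathrm T}\theta$. A vector $\psi_t\in\mathbb R^K$ of *candidate* instruments, such as delayed reference values, is available. We condition on the candidates and treat them as deterministic. Which combinations of them are informative is unknown.

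The samples are grouped into disjoint batches $I_1,\dots,I_M$, possibly of one sample each. Batch $i$ provides the vector
$$x_i(\theta)\triangleq\sum_{t\in I_i}\psi_t\varepsilon_t(\theta)\in\mathbb R^K$$
and a user-chosen summary $\zeta_i(\theta)\in\mathbb R^L$, from which the instruments are to be estimated. A typical summary lists the entries of $\sum_{t\in I_i}\psi_t\varphi_t^{\mathrm T}$. Both vectors may be multiplied by deterministic scale factors.

### B. Examples

In a static regression with endogenous regressors, each sample is a batch. In repeated closed-loop experiments, each experiment is a batch. The controller may be unknown and nonlinear, and $\zeta_i$ may include the least squares normal equations of the experiment.

A single ARX record also fits, if the input–noise pairs $(U_t,N_t)$ are independent over time. The input $U_t$ may depend on $N_t$ in an unknown way. Given $\theta$ and the initial conditions, $\varphi_t$ is a known affine function of the pairs $(U_s,\varepsilon_s(\theta))$, $s\le t$. Hence $\sum_t\psi_t\varphi_t^{\mathrm T}$ can be regrouped as $\sum_s\zeta_s(\theta)$, where $\zeta_s(\theta)$ involves only the $s$th pair.

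### C. Basic assumptions

**A1** The pairs $(x_i(\theta^*),\zeta_i(\theta^*))$, $i=1,\dots,M$, are independent.

**A2** Each $x_i(\theta^*)$ has the same distribution as $-x_i(\theta^*)$.

A2 holds if the noise terms are independent and symmetric, as in [3]. No moments or densities are required, and the distributions may change from batch to batch. Nothing is assumed about $\zeta_i$ or about its dependence on $x_i$.

## III. Exact regions with estimated instruments

Throughout, $\omega\in\mathbb R^K$ and $\omega'\in\mathbb R^L$ are independent standard Gaussian vectors. We usually omit the argument $\theta$.

### A. Intuitive idea

Define
$$H\triangleq\sum_i x_ix_i^{\mathrm T},\quad \xi_i\triangleq H^{-1/2}x_i,\quad S\triangleq\sum_i\xi_i,\quad D\triangleq\sum_i\zeta_i(1-\xi_i^{\mathrm T}S).$$
The vector $S$ is a normalized reference sum. The vector $D$ is the total summary with its sample correlation with $S$ removed, as in [9]. At $\theta^*$, under standard conditions, $S$ is asymptotically standard Gaussian and independent of $D$.

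**Definition 1.** A *rule* is a Borel function $A:\mathbb R^K\times\mathbb R^L\to[0,1]$ such that $\mathbb E\,A(\omega,w)=p$ for every $w$.

The asymptotic theory accepts $\theta$ with probability $A(S,D)$. For instance, an arbitrary algorithm may select from $w$ a $d$-dimensional subspace of instruments, and $A$ may compare the squared projection of $s$ on it with the $p$-quantile of $\chi^2_d$. The CLR test is another rule.

Sign perturbation cannot calibrate such a rule, because we do not know what $\zeta_i$ would have been had $x_i$ taken the opposite sign. A weaker property is still available: $\xi_i^{\mathrm T}g_i$ has zero mean whenever $g_i$ is bounded and is computed without $\zeta_i$ and without the sign of $x_i$.

We use Stein's equation to write a slightly smoothed version of $A(S,D)-p$ as a sum of such terms, plus a remainder. The remainder is then an observable, *unbiased* estimate of the error in the confidence probability. We prove that it is small for *every* data set, with a bound that involves neither the signs nor the summaries. A correction applied with small probability can therefore cancel the error exactly.

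### B. Formal construction of the confidence region

When $H$ is invertible, let
$$\rho\triangleq\max_i\|\xi_i\|,\quad \kappa\triangleq\big((K+L)\rho\big)^{1/4},\quad \delta\triangleq2\kappa+50\kappa^2,\quad \epsilon\triangleq\frac{\delta}{\min\{p,1-p\}}.$$
Suppose that $\epsilon<1$, so that $\kappa<1$. Put $a\triangleq\sqrt{1-\kappa^2}$, $s_u\triangleq\sqrt{1-u^2}$ and
$$\tau^2\triangleq\frac{\kappa^2}{L}\big(1+\rho\|S\|^2\big)\Big(1+\sum_j\|\zeta_j\|^2\Big).$$
The leave-one-out quantities are
$$S_{-i}\triangleq S-\xi_i,\qquad D_{-i}\triangleq\sum_{j\ne i}\zeta_j(1-\xi_j^{\mathrm T}S_{-i}),$$
$$\tau_{-i}^2\triangleq\frac{\kappa^2}{L}\big(1+\rho\|S_{-i}\|^2\big)\Big(1+\sum_{j\ne i}\|\zeta_j\|^2\Big).$$
With expectations over $(\omega,\omega')$ only, define
$$h\triangleq\mathbb E\,A(aS+\kappa\omega,\;D+\tau\omega'),$$
$$g_i\triangleq\int_0^a\mathbb E\big[\omega\,A(uS_{-i}+s_u\omega,\;D_{-i}+\tau_{-i}\omega')\big]\frac{du}{s_u},$$
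$$\mathcal E\triangleq h-p-\sum_i\xi_i^{\mathrm T}g_i.\tag{2}$$

The algorithm consists of an initialization (Table I), which is run once, and an indicator function (Table II).

**Table I. Pseudocode: Initialization**

1. Choose a rational confidence probability $p\in(0,1)$ and a rule $A$.
2. Draw $\omega$, $\omega'$ and two uniform variables $V,V'$ on $(0,1)$, independently of each other and of the data.
3. Draw the random signs and the tie-breaking permutation of SPS [3].

**Table II. Pseudocode: Indicator($\theta$)**

1. Compute $x_i$, $\zeta_i$, $H$ and, if $H$ is invertible, $\epsilon$.
2. If $H$ is singular or $\epsilon\ge1$, return the level-$p$ SPS decision that ranks $\|\sum_i x_i\|$ among the perturbed values $\|\sum_i\pm x_i\|$.
3. If $V>\epsilon$, return 1 if $V'<A(aS+\kappa\omega,D+\tau\omega')$, and 0 otherwise.
4. If $V\le\epsilon$, return 1 if $V'<p-(1-\epsilon)\mathcal E/\epsilon$, and 0 otherwise.

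The confidence region is $\widehat\Theta_n\triangleq\{\theta\in\mathbb R^d:\text{Indicator}(\theta)=1\}$.

## IV. Theoretical results

### A. Exact confidence

**Theorem 1.** *Let $A$ be any rule.*

*(i) For every data set and every $\theta$ with $H$ invertible and $\epsilon<1$, we have $|\mathcal E|\le\delta$.*

*(ii) Under A1 and A2, for every sample size,*
$$\mathbb P(\theta^*\in\widehat\Theta_n)=p.$$

The proof is in Appendix A. The rule needs no continuity, so it may select instruments, threshold them or fit a nonlinear model.

If $V>\sup_\theta\epsilon(\theta)$, the whole region is determined by Step 3. It is then the region of the asymptotic theory, computed from slightly dithered statistics. For light-tailed, well-conditioned data, $\rho$ is of order $\sqrt{K/M}$ up to logarithms. With $L$ proportional to $K$, the correction thus becomes rare when $K^3/M\to0$, again up to logarithms. This is the range in which the asymptotic validity of the CLR test is proved in [18].

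### B. Asymptotic efficiency

Fix $K$ and $L$. Consider a sequence of experiments and a tested value $\theta$, which need not be the true one and may depend on $n$. Let $v_i\triangleq(x_i(\theta),\zeta_i(\theta))$, suitably scaled. The usual weak-instrument asymptotics is the following.

**A3** $\sum_iv_i$ converges in distribution to $\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. In probability, $\sum_iv_iv_i^{\mathrm T}\to\Sigma$ and $\max_i\|v_i\|\to0$.

In the corresponding *Gaussian model*, one observes $(v_x,v_\zeta)\sim\mathcal N(\mu,\Sigma)$ and knows $\Sigma$. A test in this model is *similar* if it accepts with probability $p$ whenever $\mathbb Ev_x=0$. Let
$$S_\infty\triangleq\Sigma_{xx}^{-1/2}v_x,\qquad D_\infty\triangleq v_\zeta-\Sigma_{\zeta x}\Sigma_{xx}^{-1}v_x.$$
Our user does not know $\Sigma$. We therefore append the distinct entries of $v_iv_i^{\mathrm T}$ to the summary $\zeta_i$, so that a rule becomes a function $A(s,w,\Sigma)$.

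**Theorem 2.** *Assume A3.*

*(i) If the rule $A$ is almost surely continuous at $(S_\infty,D_\infty,\Sigma)$, then*
$$\mathbb P(\theta\in\widehat\Theta_n)\to\mathbb E\,A(S_\infty,D_\infty,\Sigma).$$

*(ii) For each $\Sigma$, the acceptance probability of every similar test of the Gaussian model can be approximated arbitrarily well by limits of the form (i), uniformly over any bounded set of $\mu$.*

The proof is in Appendix B. Part (i) gives, in particular, an exact distribution-free CLR region with the limiting power of the CLR test. By part (ii), exactness for all symmetric noises asymptotically costs no more than exactness for one known Gaussian noise.

## V. The price of exactness under infinite memory

One may expect that A1 can be replaced by a mixing condition. We now show that this is possible if the confidence is required to be at least $p$, but not if it is required to equal $p$.

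### A. Systems and benchmarks

Let $d=1$ and consider a single record. Let $\beta_j$ be its $\beta$-mixing coefficient. This is the largest, over $t$, total variation distance between the joint law of $(\varphi_s,Y_s)_{s\le t}$ and $(\varphi_s,Y_s)_{s\ge t+j}$ and the product of their laws.

Fix a nonincreasing sequence $\bar\beta_j\to0$. Let $\mathcal M$ be the class of systems (1) with independent symmetric noise terms and with $\beta_j\le\bar\beta_j$ for all $j$. A region, possibly randomized and always jointly measurable in $\theta$ and the data, is called

- *exact* if its confidence equals $p$ for every system in $\mathcal M$;
- *guaranteed* if its confidence is at least $p$ for every system in $\mathcal M$.

We measure the size of the regions on the systems
$$\varphi_t=n^{-1/2}\psi_t^{\mathrm T}\pi+\gamma N_t+B_t,\tag{3}$$
where all $N_t,B_t$ are independent standard Gaussian variables. We assume $\frac1n\sum_t\psi_t\psi_t^{\mathrm T}=I_K$, with $\max_t\|\psi_t\|$ bounded in $n$ for each $K$. For each $\pi$, system (3) has independent samples and belongs to $\mathcal M$.

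The unknown vector $\pi$ is drawn once, independently of the noises, in one of two ways. Here $r>0$ is fixed, and two numbers $J_K^+>J_K^-$ are attached to each benchmark.

**B1** (*many equally weak instruments*): $\pi\sim\mathcal N(0,rI_K)$, and
$$J_K^+\triangleq\frac{Kr^2}{1+r},\qquad J_K^-\triangleq K\big(r-\log(1+r)\big).$$

**B2** (*one relevant instrument, as with an unknown delay*): $\pi=\sqrt{2(1+r)\log K}\,e_k$, where $e_k$ is a uniformly chosen coordinate vector, and
$$J_K^+\triangleq2(1+r)\log K,\qquad J_K^-\triangleq2r\log K.$$

In B1, $1/J_K^+$ is the many-instrument efficiency bound attained by limited information maximum likelihood [19]. In B2, $J_K^+=\|\pi\|^2$ is the information available to a user who is told the right instrument.

Writing $|\cdot|$ for Lebesgue measure, we say that a family of regions *attains the length* $\ell_K$ if, for all $\theta^*$ and $\gamma$,
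$$\lim_{K\to\infty}\limsup_{n\to\infty}\mathbb P\big(|\widehat\Theta_n|>\ell_K\big)=0$$
on the benchmark. Let $z\triangleq\Phi^{-1}((1+p)/2)$, where $\Phi$ is the standard Gaussian distribution function.

### B. Exact versus guaranteed regions

**Theorem 3.** *For each of B1 and B2 and every $\eta\in(0,1)$, the following hold.*

*(a) There are guaranteed regions that attain the length $(1+\eta)\,2z/\sqrt{J_K^+}$.*

*(b) If $\bar\beta_j=0$ for some $j$, there are exact regions that attain the same length.*

*(c) If $\bar\beta_j>0$ for all $j$, no exact regions attain the length $(1-\eta)\,2z/\sqrt{J_K^-}$.*

The proof is in Appendix C. Part (c) applies to every method, whether or not it is based on sign perturbations. Its proof uses exactness only for the *causal Gaussian loops* in $\mathcal M$. These are the systems whose noise terms are identically distributed centered Gaussians, each independent of all earlier data.

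In B1, even time-invariant linear loops suffice. Let $n$ be a multiple of $K$ and put $\alpha_0\triangleq(1+r)^{K/(2n)}$. Take periodic instruments with slowly growing amplitude,
$$\psi_{mK+k}\triangleq\sqrt{n(\alpha_0^2-1)/r}\;\alpha_0^m\,e_k,\qquad 0\le m<n/K,\quad 1\le k\le K.\tag{4}$$
They satisfy the conditions stated after (3).

**Corollary 1.** *For B1 with the instruments (4), Theorem 3(c) holds even if exactness is required only for those systems in $\mathcal M$ that have the form*
$$\varphi_t=\alpha\varphi_{t-K}+\gamma_0N_t+\gamma_1N_{t-K}+\nu_0B_t+\nu_1B_{t-K},\tag{5}$$
*with zero initial conditions and independent white Gaussian sequences $\{N_t\}$, $\{B_t\}$.*

The mechanism is that an equality, unlike an inequality, extends from weak feedback to arbitrarily strong feedback. An exact region is therefore also protected against loops that the user has ruled out, and this protection increases its length.

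Table III shows the resulting lower bound $\sqrt{J_K^+/J_K^-}$ on the ratio of the lengths. It does not depend on how fast $\bar\beta_j$ decays.

**Table III**

| $r$ | 4 | 1 | 0.1 | 0.01 | $r\to0$ |
|---|---|---|---|---|---|
| B1 | 1.16 | 1.28 | 1.39 | 1.41 | $\sqrt2$ |
| B2 | 1.12 | 1.41 | 3.32 | 10.05 | $\infty$ |

## VI. Concluding remarks

Instruments can be estimated from the data used for the confidence region, without giving up exactness or asymptotic efficiency, when the data consist of independent batches. When the memory is infinite, exactness can make a region arbitrarily many times larger than a conservative one. Exact confidence should thus not be read as evidence that a region is as small as its guarantee allows.

The construction settles what is possible, but it is not yet a practical algorithm. For $p=0.95$, the worst-case constants require $(K+L)\rho$ to be below about $10^{-7}$ before it departs from ordinary SPS. Step 4 also needs Gaussian integrals of the rule. Theorem 3 is limited to a scalar parameter and to iterated limits. A correction that is effective at moderate sample sizes remains to be found.

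## Appendix A. Proof of Theorem 1: Exact Confidence

We start with two lemmas on Gaussian smoothing.

**Lemma 1.** *For fixed $w$ and $0<\kappa<1$, let*
$$h_w(x)\triangleq\mathbb E\,A(ax+\kappa\omega,w),\qquad g_w(x)\triangleq\int_0^a\mathbb E[\omega A(ux+s_u\omega,w)]\frac{du}{s_u}.$$
*Then $x^{\mathrm T}g_w(x)-\operatorname{div}g_w(x)=h_w(x)-p$. For every unit vector $e$, the function $G(y)\triangleq e^{\mathrm T}g_w(x+ye)$ satisfies $|G|\le1$, $|G'|\le1/\kappa$ and $|G''|\le2/\kappa$.*

*Proof.* Let $F_u(x)\triangleq\mathbb E\,A(ux+s_u\omega,w)$. Differentiating the Gaussian density gives
$$u\,\partial_uF_u=x^{\mathrm T}\nabla F_u-\operatorname{div}\nabla F_u,\qquad g_w=\int_0^a\nabla F_u\,\frac{du}{u}.$$
The identity follows because $F_0=p$ and $F_a=h_w$.

The $k$th derivative of $F_u$ along $e$ equals $(u/s_u)^k\,\mathbb E[\mathrm{He}_k(e^{\mathrm T}\omega)(A-\frac12)]$, where $\mathrm{He}_k$ is the Hermite polynomial. Its modulus is at most $\frac12\sqrt{k!}\,(u/s_u)^k$. Apply this with $k=1,2,3$, and use $\int_0^1s_u^{-1}du<2$ and $\int_0^aus_u^{-3}du\le1/\kappa$. ∎

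**Lemma 2.** *Let $f$ and $f'$ be the densities of $\mathcal N(y,\tau^2I_L)$ and $\mathcal N(y+\tau v,e^{2b}\tau^2I_L)$. Put $q^2\triangleq\|v\|^2+2Lb^2$ and*
$$\dot f(w)\triangleq f(w)\big[v^{\mathrm T}\bar w+b(\|\bar w\|^2-L)\big],\qquad \bar w\triangleq(w-y)/\tau.$$
*Then $\|f'-f\|_1\le3q$ and $\|f'-f-\dot f\|_1\le8q^2$.*

*Proof.* For $q>1$, use $\|f'-f\|_1\le2$ and $\|\dot f\|_1\le q$.

For $q\le1$, let $f_u$ be the density of $\mathcal N(y+u\tau v,e^{2ub}\tau^2I_L)$, $0\le u\le1$. Let $\bar w_u$ be its standardized argument and let $v_u\triangleq e^{-ub}v$. Then
$$\partial_u\log f_u=v_u^{\mathrm T}\bar w_u+b(\|\bar w_u\|^2-L),$$
$$\partial_u^2\log f_u=-\|v_u\|^2-4b\,v_u^{\mathrm T}\bar w_u-2b^2\|\bar w_u\|^2.$$
Put $q_u^2\triangleq\|v_u\|^2+2Lb^2$. Since $|b|\le1/\sqrt2$, we have $q_u^2\le e^{\sqrt2}q^2$. Moreover,
$$\|\partial_uf_u\|_1\le q_u,\qquad \|\partial_u^2f_u\|_1\le2q_u^2+4|b|\|v_u\|\le(2+\sqrt2)q_u^2.$$
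Taylor's formula gives both claims. ∎

### Proof of part (i)

We use repeatedly that $\sum_i\xi_i\xi_i^{\mathrm T}=I_K$, $\sum_i\|\xi_i\|^2=K$ and $(K+L)\rho=\kappa^4<1$. In particular, $\rho\le1/2$.

Let $Q\triangleq1+\sum_j\|\zeta_j\|^2$ and $l(x)\triangleq\frac12\log(1+\rho\|x\|^2)$. In this appendix, put
$$v_i\triangleq(D_{-i}-D)/\tau,\qquad b_i\triangleq l(S_{-i})-l(S).$$
Let $f$, $f_i'$ and $f_i$ be the densities of
$$\mathcal N(D,\tau^2I),\qquad\mathcal N(D_{-i},e^{2b_i}\tau^2I),\qquad\mathcal N(D_{-i},\tau_{-i}^2I).$$
Let $q_i$ and $\dot f_i$ be the quantities of Lemma 2 for the pair $f,f_i'$.

*The shifts $v_i$.* Set
$$\zeta_i^\perp\triangleq\zeta_i-\Big(\sum_j\zeta_j\xi_j^{\mathrm T}\Big)\xi_i,\qquad c_i\triangleq\xi_i^{\mathrm T}S_{-i}.$$
Direct substitution gives $\tau v_i=-\zeta_i^\perp+c_i\zeta_i$. The $\zeta_i^\perp$ are least squares residuals, so
$$\sum_i\xi_i(\zeta_i^\perp)^{\mathrm T}=0,\qquad\sum_i\|\zeta_i^\perp\|^2\le Q\le L\tau^2/\kappa^2.$$
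By the Cauchy–Schwarz inequality, $c_i^2\le(\rho\|S\|+\rho^2)^2\le2\rho(1+\rho\|S\|^2)$. Hence
$$\sum_ic_i^2\|\zeta_i\|^2\le2\rho L\tau^2/\kappa^2.$$
The matrix with rows $\xi_i^{\mathrm T}$ has orthonormal columns. Therefore
$$\sum_i\|v_i\|^2\le\frac{4L}{\kappa^2},\qquad\Big\|\sum_i\xi_iv_i^{\mathrm T}\Big\|_{\mathrm F}^2\le\frac{2\rho L}{\kappa^2}.\tag{6}$$

*The scale changes $b_i$.* We have $\|\nabla l\|\le\sqrt\rho/2$ and $\|\nabla^2l\|\le\rho$. Thus $\sum_ib_i^2\le K\rho/4$, and $b_i$ differs from $-\xi_i^{\mathrm T}\nabla l(S)$ by at most $\rho\|\xi_i\|^2/2$. With (6), this yields
$$\sum_iq_i^2\le\frac{5L}{\kappa^2},\qquad\Big\|\sum_i\xi_ib_i\Big\|\le\frac{\sqrt\rho}2+\frac{K\rho^2}2\le\sqrt\rho.\tag{7}$$

*Comparison of $f_i$ and $f_i'$.* These densities have the same mean, and the ratio of their variances is $1-\lambda_i$, where $\lambda_i\triangleq\|\zeta_i\|^2/Q$. If $\lambda_i\le1/2$, Lemma 2 gives $\|f_i-f_i'\|_1\le3\sqrt{2L}\,\lambda_i$. Otherwise $\|f_i-f_i'\|_1\le2\le4\lambda_i$. Since $\sum_i\lambda_i\le1$,
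$$\sum_i\|f_i-f_i'\|_1\le5\sqrt L.\tag{8}$$

*Decomposition of $\mathcal E$.* We have $h=\int h_w(S)f(w)\,dw$ and $g_i=\int g_w(S_{-i})f_i(w)\,dw$. By Lemma 1, $-\mathcal E=\int(T_1+\dots+T_5)\,dw$, where
$$\begin{aligned}
T_1&\triangleq\textstyle\sum_i\xi_i^{\mathrm T}g_w(S_{-i})\,(f_i-f_i'),\\
T_2&\triangleq\textstyle\sum_i\xi_i^{\mathrm T}\big(g_w(S_{-i})-g_w(S)\big)(f_i'-f),\\
T_3&\triangleq\textstyle\sum_i\xi_i^{\mathrm T}g_w(S)\,(f_i'-f-\dot f_i),\\
T_4&\triangleq\textstyle g_w(S)^{\mathrm T}\sum_i\xi_i\dot f_i,\\
T_5&\triangleq\textstyle\big[\sum_i\xi_i^{\mathrm T}g_w(S_{-i})-S^{\mathrm T}g_w(S)+\operatorname{div}g_w(S)\big]f.
\end{aligned}$$
The two lemmas, together with (7) and (8), give
$$\|T_1\|_1\le5\rho\sqrt L\le5\kappa^2,$$
$$\|T_2\|_1\le\frac{3\rho}{\kappa}\sum_i\|\xi_i\|q_i\le\frac{3\rho\sqrt{5KL}}{\kappa^2}\le4\kappa^2,$$
$$\|T_3\|_1\le8\rho\sum_iq_i^2\le40\kappa^2.$$
The variables $\omega'$ and $\|\omega'\|^2-L$ are uncorrelated. Hence $\|g_w\|\le1$, (6) and (7) give
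$$\|T_4\|_1\le\Big(\Big\|\sum_i\xi_iv_i^{\mathrm T}\Big\|_{\mathrm F}^2+2L\Big\|\sum_i\xi_ib_i\Big\|^2\Big)^{1/2}\le2\kappa.$$
Finally, $\operatorname{div}g_w(S)=\sum_i\xi_i^{\mathrm T}\nabla g_w(S)\xi_i$. Taylor's formula along each $\xi_i$ gives
$$\|T_5\|_1\le\kappa^{-1}\sum_i\|\xi_i\|^3\le K\rho/\kappa\le\kappa^2.$$
Adding the five bounds, $|\mathcal E|\le2\kappa+50\kappa^2$. ∎

### Proof of part (ii)

Take $\theta=\theta^*$. Let $\mathcal G$ be the $\sigma$-algebra generated by the matrices $x_ix_i^{\mathrm T}$. Then $H$, $\rho$, $\kappa$ and $\epsilon$ are $\mathcal G$-measurable, and so is the event that Step 2 applies.

Given $\mathcal G$, the $x_i$ are fixed vectors multiplied by independent fair signs. The reference sum and the perturbed sums of Step 2 are therefore conditionally i.i.d. The rank of the reference sum, with random tie-breaking, is uniform, and Step 2 accepts with conditional probability $p$.

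On the complementary event, part (i) shows that the threshold in Step 4 lies in $[0,1]$. By (2), the acceptance probability given the data is
$$(1-\epsilon)h+\epsilon p-(1-\epsilon)\mathcal E=p+(1-\epsilon)\sum_i\xi_i^{\mathrm T}g_i.$$
The vector $g_i$ is bounded, and it is determined by $\mathcal G$ and the pairs $(x_j,\zeta_j)$, $j\ne i$. Given these, $\xi_i$ is symmetric by A1 and A2. Hence $\mathbb E[\xi_i^{\mathrm T}g_i\mid\mathcal G]=0$, and the conditional acceptance probability is again $p$. ∎

## Appendix B. Proof of Theorem 2: Asymptotic Efficiency

(i) By A3, $H\to\Sigma_{xx}$ and $\rho\to0$ in probability. Thus $\kappa,\epsilon\to0$, and Step 3 is used with probability tending to one.

The first block of $D$ equals
$$\sum_i\zeta_i-\Big(\sum_i\zeta_ix_i^{\mathrm T}\Big)H^{-1}\sum_ix_i.$$
The appended block is $\sum_iv_iv_i^{\mathrm T}(1-\xi_i^{\mathrm T}S)$. It tends to $\Sigma$, because $\max_i|\xi_i^{\mathrm T}S|\le\rho\|S\|\to0$. Hence $(S,D)$ converges in distribution to $(S_\infty,D_\infty,\Sigma)$.

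The squared norms of the extended summaries add up to at most $\sum_i(\|v_i\|^2+\|v_i\|^4)=O_p(1)$. So $\tau\to0$, and the dither vanishes. The claim follows from the continuous mapping theorem and the boundedness of $A$.

(ii) Write the similar test as $A_0(S_\infty,D_\infty)$. When $\mathbb Ev_x=0$, $S_\infty$ is standard Gaussian and independent of $D_\infty$, whose mean is arbitrary. Completeness of the Gaussian location family gives $\mathbb E\,A_0(\omega,w)=p$ for almost every $w$, as in [10]. Consequently, for $0<u<1$,
$$A_u(s,w)\triangleq\mathbb E\,A_0\big(\sqrt{1-u^2}\,s+u\omega,\;w+u\omega'\big)$$
is a continuous rule. As $u\to0$, the law of $(\sqrt{1-u^2}\,S_\infty+u\omega,\,D_\infty+u\omega')$ tends to that of $(S_\infty,D_\infty)$ in total variation, uniformly over bounded sets of $\mu$. ∎

## Appendix C. Proof of Theorem 3: The Price of Exactness

On the benchmark, write $X_t\triangleq\varphi_t-\gamma N_t=n^{-1/2}\psi_t^{\mathrm T}\pi+B_t$. The sequence $X$ is independent of the noise $N$.

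### Proof of parts (a) and (b)

*Construction.* Let $j_n\triangleq\lceil\sqrt n\,\rceil$. Choose $M\to\infty$ so slowly that $M\le n^{1/4}$ and $M\bar\beta_{j_n}\to0$. Cut the record into $M$ batches of nearly equal length, separated by gaps of $j_n$ discarded samples. Set
$$x_i\triangleq\sum_{t\in I_i}\frac{\psi_t(Y_t-\theta\varphi_t)}{\sqrt{n(1+\theta^2)}},\qquad\zeta_i\triangleq\sum_{t\in I_i}\frac{\psi_t(\theta Y_t+\varphi_t)}{\sqrt{n(1+\theta^2)}}.$$

For a system in $\mathcal M$, splitting off one batch at a time shows that the law of the batches is within $M\bar\beta_{j_n}$, in total variation, of the product of their laws. This is the blocking argument of [20]. The product law satisfies A1 and A2.

We run the algorithm at a rational level $p_n\ge p+M\bar\beta_{j_n}$ with $p_n\to p$. By Theorem 1 the region is guaranteed. In case (b) we take $p_n=p$ for large $n$, and the region is exact. For values of $n$ or $K$ too small for the choices made here and below, we use ordinary SPS, which is exact on $\mathcal M$.

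*The limit $n\to\infty$.* Fix $K$. Given $\pi$, the vectors
$$(G^i,W^i)\triangleq n^{-1/2}\sum_{t\in I_i}(\psi_tN_t,\;\psi_tX_t)$$
are independent and Gaussian, with means and covariances of order $1/M$. A vanishing fraction of the samples has been discarded. So, in probability, the largest norm of these vectors tends to zero and the sum of their outer products tends to $I_{2K}$. Their sum $(G,W)$ is in the limit a pair of independent vectors with laws $\mathcal N(0,I_K)$ and $\mathcal N(\pi,I_K)$.

Let $\Delta\triangleq\theta-\theta^*$. Then $\varepsilon_t(\theta)=(1-\gamma\Delta)N_t-\Delta X_t$. Let $(\cos\vartheta,\sin\vartheta)$ be the unit vector in the direction $(1-\gamma\Delta,\Delta)$. We can write
$$x_i=c_1(G^i\cos\vartheta-W^i\sin\vartheta),$$
$$\zeta_i=c_2(G^i\cos\vartheta-W^i\sin\vartheta)+c_3(G^i\sin\vartheta+W^i\cos\vartheta).$$
The coefficients are bounded in $\theta$, with $c_1>0$ and $|c_1c_3|=1$. Indeed, the map $(N_t,X_t)\mapsto(Y_t,\varphi_t)$ has determinant one, and the other maps involved are rotations.

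It follows that $\rho$, $\epsilon$ and $\tau$ tend to zero in probability, uniformly in $\theta$. With probability tending to one, Step 3 is used for all $\theta$. Up to errors that vanish uniformly in $\theta$, the arguments of the rule are $S_\vartheta$ and $c_3T_\vartheta$, where
$$S_\vartheta\triangleq G\cos\vartheta-W\sin\vartheta,\qquad T_\vartheta\triangleq G\sin\vartheta+W\cos\vartheta.$$

The rules below do not change when $w$ is multiplied by a nonzero scalar; at $w=0$ we set $A=p_n$. From now on, $o_p$ and $O_p$ refer to $n\to\infty$ followed by $K\to\infty$, and they are uniform in $\theta$.

Since $\Delta=\tan\vartheta/(1+\gamma\tan\vartheta)$, it suffices to confine $\tan\vartheta$ to an interval that shrinks to zero and has the required length.

*Benchmark B1.* Accept when
$$\|s\|^2\le K+K^{2/3}\quad\text{and}\quad|s^{\mathrm T}w|\le z'\|w\|,$$
with $z'$ chosen to make this a rule of level $p_n$. Then $z'\to z$.

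We have $\|G\|^2=K+O_p(\sqrt K)$, $\|W\|^2=(1+r)K+O_p(\sqrt K)$ and $G^{\mathrm T}W=O_p(\sqrt K)$. Hence
$$\|S_\vartheta\|^2=K(1+r\sin^2\vartheta)+O_p(\sqrt K),$$
and the first condition forces $\sin\vartheta=o_p(1)$. Also,
$$S_\vartheta^{\mathrm T}T_\vartheta=G^{\mathrm T}W\cos2\vartheta-(\|W\|^2-\|G\|^2)\sin\vartheta\cos\vartheta.$$
The second condition therefore gives first $\tan\vartheta=O_p(K^{-1/2})$, and then
$$|G^{\mathrm T}W-rK\tan\vartheta|\le(z+o_p(1))\sqrt{(1+r)K}.$$
This is an interval of length $(2z+o_p(1))/\sqrt{J_K^+}$.

*Benchmark B2.* Let $\bar w\triangleq\sqrt K\,w/\|w\|$. Accept when
$$s_j^2+\bar w_j^2\le\Lambda(w)\quad\text{for all }j,$$
where $\Lambda(w)$ gives this box Gaussian probability $p_n$.

Let $k$ be the relevant coordinate, and put $R_j\triangleq G_j^2+W_j^2=S_{\vartheta,j}^2+T_{\vartheta,j}^2$. We have $\|T_\vartheta\|^2=K+O_p(\sqrt K)$ and $\max_jR_j=O_p(\log K)$. Thus $\bar w_j^2=T_{\vartheta,j}^2+o_p(1)$, uniformly in $j$.

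For $j\ne k$, the limit law of $R_j$ is $\chi_2^2$, so $\mathbb P(e^{R_j/2}>y)=1/y$ for $y\ge1$. Truncation at $K^2$ gives $\sum_{j\ne k}e^{R_j/2}=O_p(K\log K)$.

Fix $z''\in(z,(1+\eta)z)$ and let
$$\Lambda_0\triangleq\max\{(2+r)\log K,\;\bar w_k^2+z''^2\}.$$
Since $\mathbb P(\omega_j^2>y)\le e^{-y/2}$, the box with threshold $\Lambda_0$ has Gaussian probability at least
$$2\Phi(z'')-1-\sum_{j\ne k}e^{-(\Lambda_0-\bar w_j^2)/2}=2\Phi(z'')-1-o_p(1).$$
With probability tending to one this exceeds $p_n$, and then $\Lambda(w)\le\Lambda_0$.

On the other hand, $s_k^2+\bar w_k^2=(2+2r+o_p(1))\log K$, which exceeds $(2+r)\log K$. Acceptance therefore implies $|s_k|\le z''$. As $G_k=O_p(1)$ and $W_k=\sqrt{J_K^+}+O_p(1)$, we get $\sin\vartheta=o_p(1)$ and
$$|G_k-W_k\tan\vartheta|\le z''+o_p(1).$$
This is an interval of length $(2z''+o_p(1))/\sqrt{J_K^+}$. ∎

### Proof of part (c)

*Step 1: exactness extends to all causal Gaussian loops.* Take any such loop. It is specified by its parameter, its noise variance and the conditional law of each $\varphi_t$ given $N_t$ and the earlier data.

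For $u\in[0,1]$, modify it as follows. At each time, independently, use that conditional law with probability $u$, and otherwise draw $\varphi_t$ from $\mathcal N(0,1)$. The result is a causal Gaussian loop with the same parameter, and its confidence probability is a polynomial in $u$.

At $u=0$ the samples are independent. The law at $u$ is within $nu$ of the law at $0$ in total variation, so all its mixing coefficients are at most $3nu$. For $3nu\le\bar\beta_n$ the loop belongs to $\mathcal M$, and the polynomial equals $p$. It therefore equals $p$ at $u=1$ as well.

*Step 2: a causal coupling.* We bound the Kullback–Leibler divergence of the law of $X$ from $\mathcal N(0,I_n)$. It equals the divergence of $\pi+\omega$ from $\mathcal N(0,I_K)$. In B1 this is exactly $J_K^-/2$.

In B2, put $\mu_0\triangleq\|\pi\|$. By symmetry, the divergence is $\mathbb E\log(K^re^{\mu_0\omega_1}+R)$, where
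$$R\triangleq K^{-1}\sum_{j\ge2}e^{\mu_0\omega_j-\mu_0^2/2},\qquad\mathbb ER\le1.$$
The logarithm is at most $r\log K+\mu_0|\omega_1|+\log(1+R)$. So the divergence is at most $r\log K+\mu_0+\log2$.

In both cases, the divergence is at most $J/2$ for some $J=(1+o(1))J_K^-$ that does not depend on $n$.

Let $F_t$ be the conditional distribution function of $X_t$ given $X_1,\dots,X_{t-1}$, with $\pi$ integrated out. Define
$$Z_t\triangleq\Phi^{-1}(F_t(X_t)),\qquad C_t\triangleq X_t-Z_t.$$
Then $Z_t$ is standard Gaussian and independent of $X_1,\dots,X_{t-1}$.

Talagrand's inequality [21] states that the monotone coupling of a law on $\mathbb R$ with $\mathcal N(0,1)$ has mean squared distance at most twice the divergence of that law from $\mathcal N(0,1)$. Apply it conditionally for each $t$, and sum by the chain rule. This gives
$$\mathbb E\|C\|^2\le J.\tag{9}$$

*Step 3: a family of loops through the benchmark.* Let $N'\sim\mathcal N(0,I_n)$ be independent of $X$. For $\lambda\in\mathbb R$, let $\mathbb P_\lambda$ be the law of the data generated by
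$$E_t=\lambda C_t+N_t',\qquad\varphi_t=X_t+\gamma E_t,\qquad Y_t=\theta^*\varphi_t+E_t.$$
The law $\mathbb P_0$ is the benchmark. If $1+\gamma\lambda\ne0$, put $\theta_\lambda\triangleq\theta^*+\lambda/(1+\gamma\lambda)$. Then
$$Y_t-\theta_\lambda\varphi_t=\frac{N_t'-\lambda Z_t}{1+\gamma\lambda}.\tag{10}$$
The right side is Gaussian with constant variance, and it is independent of the earlier data. So $\mathbb P_\lambda$ is a causal Gaussian loop with parameter $\theta_\lambda$. By Step 1,
$$\mathbb P_\lambda(\theta_\lambda\in\widehat\Theta_n)=p.\tag{11}$$

*Step 4: the length.* Suppose that $\ell\triangleq(1-\eta)2z/\sqrt{J_K^-}$ is attained. Choose $n=n(K)$ so that $\mathbb P_0(|\widehat\Theta_n|>\ell)\to0$ as $K\to\infty$. Fix $T>0$ and let $\mathcal I\triangleq[-T^2/\sqrt J,\,T^2/\sqrt J]$.

By (9), the divergence of $\mathbb P_\lambda$ from $\mathbb P_0$ is $\lambda^2\mathbb E\|C\|^2/2\le T^4/2$ for $\lambda\in\mathcal I$. The data processing inequality then gives
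$$\sup_{\lambda\in\mathcal I}\mathbb P_\lambda(|\widehat\Theta_n|>\ell)\le\frac{T^4/2+\log2}{-\log\mathbb P_0(|\widehat\Theta_n|>\ell)}\to0.\tag{12}$$

Now draw $\lambda$ from $\mathcal N(0,T^2/J)$. For the fixed $\theta^*$ and $\gamma$, the data determine $X$, $C$ and $E$. The posterior law of $\lambda$ is Gaussian with precision $\|C\|^2+J/T^2$.

If $|\widehat\Theta_n|\le\ell$, then for large $K$ the set $\{\lambda\in\mathcal I:\theta_\lambda\in\widehat\Theta_n\}$ has measure at most
$$\ell'\triangleq\ell\,\big(1+|\gamma|T^2/\sqrt J\big)^2.$$
Its posterior probability is therefore at most
$$2\Phi\Big(\tfrac12\ell'\sqrt{\|C\|^2+J/T^2}\Big)-1.$$
This expression is concave and increasing in $\|C\|^2$, and the law of $C$ does not depend on $\lambda$. By Jensen's inequality, (9), (11) and (12),
$$p\,(2\Phi(T)-1)\le2\Phi\Big(\tfrac12\ell'\sqrt{J(1+T^{-2})}\Big)-1+o(1).$$
Let $K\to\infty$ and then $T\to\infty$. We obtain $p\le2\Phi((1-\eta)z)-1<p$, a contradiction. ∎

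### Proof of Corollary 1

Only (11) needs a new justification.

With the instruments (4), $X$ splits into $K$ independent subsequences, one for each value of $t$ modulo $K$. In each of them, a signal with initial variance $\alpha_0^2-1$ is multiplied by $\alpha_0$ at every step and is observed in unit noise. The value $\alpha_0^2-1$ is a fixed point of the Riccati recursion $P\mapsto\alpha_0^2P/(1+P)$. The Kalman predictor is therefore time-invariant:
$$X_t=\widehat X_t+\alpha_0Z_t,\qquad\widehat X_{t+K}=\alpha_0\widehat X_t+(\alpha_0^2-1)Z_t,$$
with $\widehat X_t=0$ for $t\le K$. Equivalently,
$$X_t=\alpha_0X_{t-K}+\alpha_0Z_t-Z_{t-K},$$
with zero initial conditions.

Under $\mathbb P_\lambda$, let $N_t$ be the noise (10) and let $B_t\triangleq(\lambda N_t'+Z_t)/\sqrt{1+\lambda^2}$. These are independent white Gaussian sequences, and $Z_t$ is a fixed linear combination of $N_t$ and $B_t$. Since $\varphi_t=(1+\gamma\lambda)(X_t+\gamma N_t)$, the loop $\mathbb P_\lambda$ has the form (5) with $\alpha=\alpha_0$. Moreover $\nu_0\ne0$, because the data have a density.

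Multiply $\alpha$, $\gamma_1$ and $\nu_1$ by $u\in\mathbb R$. The data remain centered Gaussian, with a positive definite covariance that is polynomial in $u$. The confidence probability is thus a real-analytic function of $u$.

At $u=0$ the samples are independent. By continuity in total variation, the loop belongs to $\mathcal M$ for all small $u$. The confidence probability equals $p$ there, and hence also at $u=1$. This is (11). ∎
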